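# The Learning Curve of Distributionally Robust Universal Classification in Dimension $d\ge 3$: A Single Jump and an Exact Curvature Law

Claude

*Autonomous unpublished manuscript*

Distributionally Robust Universal Classification (DRUC) minimizes the worst-case 0-1 loss over a type-1 Wasserstein ball, with no restriction on the classifier. Its existing guarantees concern the optimal value. We determine the risk of the classifier itself, for features in $[0,1]^d$ with $d\ge3$ and class densities bounded above and away from zero. First, the solution jumps at a single radius of order $n^{-1/d}$. Below this radius it overfits by a constant amount, and above it the robust value certifies the true risk. Second, for two labels with $C^3$ densities and a nondegenerate Bayes boundary inside the open cube, the excess risk at a small radius $\theta$ above the jump is $(K+o(1))\theta$, where $K$ is an explicit mean-curvature integral. If $K>0$, as it is for uniform features, the best excess risk of in-sample DRUC over all small radii has exact order $n^{-1/d}$, and a radius just above the jump attains it asymptotically. Third, for continuous densities with rough boundaries, we obtain the exact rate from a power law for a perimeter profile. As a consequence, there are Hölder distributions on which rounding the linear programming relaxation learns polynomially faster than the exact in-sample optimum at any small radius.

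*Key words:* Universal classification; distributionally robust optimization; excess risk; phase transition; mean curvature; curse of dimensionality.

## 1. Introduction

Let $(X,Y)$ have law $\mathbb P_0$ on $\mathcal X\times\mathcal Y$, where $\mathcal X=[0,1]^d$, $\mathcal Y=[m]$ and $m\ge2$. A policy is a Borel map $f:\mathcal X\to\mathcal Y$. Its risk, the Bayes risk and its excess risk are
$$R(f)=\mathbb P_0(f(X)\ne Y),\qquad v_{UC}=\inf_fR(f),\qquad \mathcal E(f)=R(f)-v_{UC}.$$
Given a sample $\{(x_i,y_i)\}_{i\in[n]}$ with empirical distribution $\widehat{\mathbb P}_n$, Chen and Xie (2025) proposed to solve
$$v_n(\theta)=\inf_f\ \sup\big\{\mathbb P(f(X)\ne Y):\ \mathbb P(\mathcal S\times\mathcal Y)=1,\ \mathcal W_1(\mathbb P,\widehat{\mathbb P}_n)\le\theta\big\}.\tag{1}$$
The transport cost is $\|x-x'\|+\kappa\mathbb 1_{\{y\ne y'\}}$, with $\kappa\in(0,\infty)$ fixed. The choice $\mathcal S=\mathcal X$ gives the *DRUC* problem, and $\mathcal S=\{x_i\}_{i\in[n]}$ gives the *in-sample DRUC* problem. An in-sample policy predicts through its closest-label extension, which copies the label assigned to the nearest sample point. We identify an in-sample policy with this extension.

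Problem (1) has no hypothesis class, so robustness is its only protection against overfitting. It therefore isolates a basic question: how well does Wasserstein robustness learn on its own? Chen and Xie showed that a tiny radius reproduces the training labels, and that the optimal value approaches $v_{UC}$ when $n\to\infty$ and then $\theta\to0$. Their sample-size bounds for the value are exponential in $d$. This leaves open the risk of the classifier, the right radius, and whether the dependence on $d$ belongs to the method or to the analysis.

We answer these questions under the following assumption.

**Assumption 1** *The dimension satisfies $d\ge3$, the sample is i.i.d. from $\mathbb P_0$, and $\mathbb P_0(X\in dx,Y=y)=\rho_y(x)\,dx$ with $1/\Lambda\le\rho_y\le\Lambda$ on $\mathcal X$ for every $y\in\mathcal Y$.*

One might expect the radius to trade bias against variance continuously. We show that the solution instead passes directly from overfitting to a regime in which smoothing bias governs the error.

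### 1.1. Literature Review

The classical justification of Wasserstein distributionally robust optimization takes a ball that contains $\mathbb P_0$, with radius of order $n^{-1/d}$ (Mohajerin Esfahani and Kuhn 2018). Much smaller radii suffice for loss classes of controlled complexity (Gao 2023, Le and Malick 2024). Zhang et al. (2024) studied unrestricted newsvendor policies, and Liu et al. (2025) studied robust regression with norm-constrained networks. For the 0-1 loss, Ho-Nguyen and Wright (2023) related Wasserstein robustness to the ramp loss, and Yang and Gao (2022) studied its regularizing effect. These works do not give a lower bound on the risk of a solution of (1).

The closest geometric results concern adversarial training, in which every point may move by a fixed budget. Bungert et al. (2023) identified it with nonlocal perimeter regularization, and Bungert and Stinson (2024) found the local limit. García Trillos and Murray (2022) derived a curvature-driven motion of the population-optimal boundary. The displacement in our Section 4 is the type-1 counterpart of their formula. Morris et al. (2026) bounded the Hausdorff distance to the Bayes classifier in terms of the budget, also with finite data. We obtain an asymptotic equality for the risk of the empirical optimizer of (1), valid all the way down to the radius at which it overfits.

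García Trillos and Murray (2017) separated overfitting and consistency regimes for graph total variation. Our jump resembles the minimal-penalty phenomenon of Birgé and Massart (2007). The proofs use the dyadic method of Dudley (1969) and piecewise affine approximation of convex functions, as in Bronshtein (1976). Our analysis of the linear relaxation treats it as a Lipschitz classifier, in the spirit of von Luxburg and Bousquet (2004).

### 1.2. Summary of Contributions

All results require Assumption 1. Theorems 1–3 hold simultaneously over the radii they cover, so they apply to data-dependent tuning.

(i) For any number of labels, the solution jumps at one radius $\widehat\theta_n\asymp n^{-1/d}$. Above the jump, we determine the gap between the robust value and $v_{UC}$ up to constants, without smoothness assumptions (Theorem 1).

(ii) For two labels and a smooth, nondegenerate, interior Bayes boundary, the excess risk at small radii above the jump is $(K+o(1))\theta$ (Theorem 2). When $K>0$, no small radius lets in-sample DRUC beat the rate $n^{-1/d}$, and an asymptotically optimal radius can be found without validation data (Corollary 1).

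(iii) For continuous densities whose perimeter profile is of order $\theta^\gamma$ with $0<\gamma<1/2$, the excess risk at small radii above the jump has exact order $\theta^\gamma$ (Theorem 3).

(iv) For binary Hölder problems with a margin condition, in the range of Corollary 2, we find the sharp worst-case exponent of in-sample DRUC over small radii. The approximation algorithm MaxLin of Chen and Xie achieves a strictly better exponent.

**Organization.** Section 2 reformulates (1). Section 3 establishes the jump. Sections 4 and 5 treat smooth and rough boundaries, and Section 6 concludes. Proofs are in Appendix A.

**Notation.** Put $a_n=n^{-1/d}$ and $\zeta_n=\sqrt{\ln n/n}$, so that $\zeta_n=o(a_n)$. We write $|E|$ for volume and set $\operatorname{dist}(x,\varnothing)=\infty$. We fix a Bayes policy $f_0(x)\in\arg\max_y\rho_y(x)$. For a dyadic number $s=2^{-j}\le1$, $\mathcal D_s$ is the partition of $\mathcal X$ into cubes of side $s$. Positive constants $c,C$ may change from line to line. They depend only on $d,m,\Lambda,\kappa$ in Sections 2–3, and may also depend on $\mathbb P_0$ in Sections 4–5. The symbol $\asymp$ denotes equality up to such constants.

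## 2. A Margin Representation and the Perimeter Profile

### 2.1. A Margin Representation

For a policy $f$, define the margins
$$\mu_y(x)=\operatorname{dist}\big(x,\{x'\in\mathcal X:f(x')\ne y\}\big),\qquad \bar\mu_y(x)=\operatorname{dist}\big(x,\{x'\in\mathcal S:f(x')\ne y\}\big).$$
Let $L_n(f,r)=\frac1n\sum_i(1-\mu_{y_i}(x_i)/r)^+$, define $\bar L_n(f,r)$ likewise from $\bar\mu$, and let $L(f,r)=\mathbb E(1-\mu_Y(X)/r)^+$.

By Chen and Xie (2025, equation (5b) and Proposition 1), the supremum in (1) equals
$$\inf_{\lambda\ge0}\Big\{\lambda\theta+\frac1n\sum_i\big(1-\lambda\min\{\kappa,\bar\mu_{y_i}(x_i)\}\big)^+\Big\}.$$
The expression in braces is affine on $[0,1/\kappa]$ and equals $1$ at $\lambda=0$. Writing $r=1/\lambda$, we obtain $v_n=\min\{1,V_n\}$, where
$$V_n(\theta)=\min_{f,\ 0<r\le\kappa}\big\{\theta/r+\bar L_n(f,r)\big\}.\tag{2}$$
We call a minimizer $(f,r)$ an *optimal pair*. When $V_n(\theta)<1$, the policies in optimal pairs are exactly the solutions of (1). The population counterpart of (2) is $V(\theta)=\inf_{f,\,0<r\le\kappa}\{\theta/r+L(f,r)\}$.

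The minimum in (2) is attained. This is clear in the in-sample case. For DRUC, radii in $[0,\kappa]^n$ bound the sample margins of some policy from below exactly when the corresponding open balls around differently labeled points are disjoint, and this is a closed condition.

In both formulations,
$$\bar L_n(f,r)\ge L_n(f,r/2),\qquad V_n(\theta)\le\theta/r+L_n(g,r)\quad\text{for every policy }g\text{ and }r\le\kappa.\tag{3}$$
The second inequality follows by restricting $g$ to $\mathcal S$. For the first, let $f$ be a closest-label extension with $f(x)\ne y_i$. The sample point nearest to $x$ carries the label $f(x)$ and lies within $2\|x-x_i\|$ of $x_i$. Hence $\bar\mu_{y_i}(x_i)\le2\mu_{y_i}(x_i)$.

### 2.2. The Perimeter Profile

Let $\partial f$ be the set of points lying in the closures of at least two label regions, and let
$$b(f,r)=|\{x\in\mathcal X:\operatorname{dist}(x,\partial f)<r\}|.$$
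Let $\operatorname{Per}(f)$ be half the sum of the total variations of the indicators $\mathbb 1_{\{f=y\}}$ in the open cube. The *perimeter profile* of $\mathbb P_0$ is
$$\Psi(\theta)=\theta+\inf_f\Big\{\mathcal E(f)+\sqrt{\theta\operatorname{Per}(f)}\Big\}.$$
It is nondecreasing, and $\Psi(\theta)/\theta$ is nonincreasing. Approximating $f_0$ on dyadic cubes shows that $\Psi(\theta)\to0$ as $\theta\to0$.

Let $f^s$ assign to each cube of $\mathcal D_s$ the label to which $f$ gives the largest volume there. Let $\omega(\delta)=\max_y\sup_{\|x-x'\|\le\delta}|\rho_y(x)-\rho_y(x')|$, which is at most $\Lambda$.

**Lemma 1** *Under Assumption 1, for every policy $f$, all $r,\theta>0$ and every dyadic $s$:*

*(i) $b(f,2r)\le Cb(f,r)$ and $c\,b(f,r)\le L(f,r)-R(f)\le Cb(f,r)$;*

*(ii) $\operatorname{Per}(f^s)\le Cb(f,s)/s$ and $\mathcal E(f^s)\le m\mathcal E(f)+C\omega(\sqrt d\,s)\,b(f,s)$;*

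*(iii) $V(\theta)\le v_{UC}+C\Psi(\theta)$.*

*Proof:* See Appendix A.1. □

## 3. The Jump

We work on one event $\Omega_n$, defined in Appendix A.2, whose probability is at least $1-n^{-2}$ for $n\ge C$. Almost surely, it occurs for all large $n$.

The ramp loss is $1/r$-Lipschitz, so the usual transport estimate bounds its generalization error by $Ca_n/r$. The next result replaces $C$ by an arbitrarily small constant once $r/a_n$ is large. The reason is that fluctuations at the scale of the sample spacing matter only near $\partial f$, where the robust loss already pays for them.

**Proposition 1** *Under Assumption 1, for every $t>0$ there are $M,n_0$, depending only on $t,d,m,\Lambda,\kappa$, such that on $\Omega_n$ with $n\ge n_0$, every policy $f$ of either formulation and every $r\in[Ma_n,\kappa]$ satisfy*
$$\bar L_n(f,r)\ge R(f)+c\,b(f,r)-t\,a_n/r-C\zeta_n.$$

*Proof:* See Appendix A.3. □

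This estimate excludes a whole range of values of $r$ from being optimal.

**Theorem 1** *Under Assumption 1, there are constants $c,C,M$ such that the following holds on $\Omega_n$, for either formulation, whenever $\Psi(a_n)\le c$. Call an optimal pair* fine *if $r<Ma_n$ and* coarse *otherwise.*

*(i) There is a radius $\widehat\theta_n\in[ca_n,Ca_n]$ such that all optimal pairs are fine for $\theta<\widehat\theta_n$ and coarse for $\theta>\widehat\theta_n$.*

*(ii) The policy of a fine pair has training error at most $v_{UC}-c$. The closest-label extension of its in-sample labels differs from $f_0$ on a set of volume at least $c$.*

*(iii) A coarse pair at a radius $\theta\le1$ satisfies $R(f)\le V_n(\theta)$ and*
$$V_n(\theta)-v_{UC}\asymp\Psi(\theta),\qquad \theta/r+\mathcal E(f)+b(f,r)\le C\Psi(\theta).\tag{4}$$

*Proof:* See Appendix A.4. □

By (4), the optimal $r$ skips the interval between $Ma_n$ and $ca_n/\Psi(a_n)$, and the ratio of these endpoints tends to infinity. If the Bayes label is almost everywhere unique, part (ii) also bounds the excess risk of every fine in-sample classifier below by a positive constant depending on $\mathbb P_0$.

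## 4. The Exact Risk for Smooth Boundaries

**Assumption 2** *There are two labels and $\rho_1,\rho_2\in C^3(\mathcal X)$. The set $\Sigma=\{\rho_1=\rho_2\}$ is nonempty and lies in the open cube, and $\nabla(\rho_1-\rho_2)\neq0$ on $\Sigma$.*

On $\Sigma$, write $\rho$ for the common value of the densities, and set
$$G=\|\nabla(\rho_1-\rho_2)\|,\qquad \nu=\frac{\nabla(\rho_1-\rho_2)}{G},\qquad H=\operatorname{div}_\Sigma\nu,\qquad F=H\rho+\tfrac12\partial_\nu(\rho_1+\rho_2).$$
Thus $H$ is the sum of the principal curvatures, and $F$ is a weighted mean curvature. Integrating against surface measure, define
$$A=\int_\Sigma\rho,\qquad K=\frac1A\int_\Sigma\frac{F^2}{2G},\qquad N=\int_\Sigma\Big(\frac G6-\frac{F^2}{2G}\Big).$$

**Theorem 2** *Under Assumptions 1 and 2, for every $\epsilon>0$ there are $\theta_0>0$ and $n_0$ such that on $\Omega_n$ with $n\ge n_0$, every coarse pair of either formulation at a radius $\theta\le\theta_0$ satisfies*
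$$|\mathcal E(f)-K\theta|\le\epsilon\theta,\qquad \Big|v_n(\theta)-v_{UC}-2\sqrt{A\theta}-\frac NA\theta\Big|\le\epsilon\theta,\qquad \big|r\sqrt{A/\theta}-1\big|\le\epsilon.$$

*Proof:* See Appendix A.5. □

The proof shows that the learned boundary is, in an averaged sense, $\Sigma$ displaced by $-rF/G$ along $\nu$. This displacement changes the objective only at order $\theta$, which may be as small as $n^{-1/d}$. The main difficulty is therefore to control the sampling error to precision $o(n^{-1/d})$, uniformly over the candidate policies.

For a fixed $\theta_0$, let $\mathcal E_n^*$ be the smallest excess risk among all optimal in-sample DRUC classifiers at all radii in $(0,\theta_0]$. No tuning rule confined to this range can do better, even one that knows $\mathbb P_0$. Some upper limit on the radius is needed, because every policy solves (1) once $\theta\ge\kappa$.

**Corollary 1** *Under Assumptions 1 and 2, suppose $K>0$ and $\theta_0$ is sufficiently small. Then, almost surely,*
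$$\mathcal E_n^*=(K+o(1))\,\widehat\theta_n\asymp n^{-1/d}.$$
*Any radii $\theta_n>\widehat\theta_n$ with $\theta_n/\widehat\theta_n\to1$ give excess risk $(1+o(1))\mathcal E^*_n$.*

*Proof:* See Appendix A.6. □

**Remark 1** The jump is observable. The quantity $1/r$ is the multiplier of the transport budget, and it is a variable of the mixed-integer program of Chen and Xie (2025). Under Assumptions 1 and 2, $r$ jumps from $O(n^{-1/d})$ to order $n^{-1/(2d)}$. For large $n$, bisection on $\theta$ with the test $r>n^{-1/d}\ln n$ therefore locates $\widehat\theta_n$.

**Remark 2** For uniform features, $\rho_1$ is the conditional probability of label 1, and $K$ is the average of $H^2/(8\|\nabla\rho_1\|)$ over $\Sigma$. A compact hypersurface has a point at which $H\ne0$, so $K>0$. In-sample DRUC with small radii thus suffers the curse of dimensionality on *every* such distribution, including a quadratic logistic model with a spherical boundary inside the cube.

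## 5. Rough Boundaries and the Linear Programming Relaxation

### 5.1. The Exact Rate

If $f_0$ has finite perimeter, then $\Psi(\theta)=O(\sqrt\theta)$. When the profile follows a slower power law, it also determines the risk.

**Theorem 3** *Under Assumption 1, suppose the densities are continuous and $\Psi(\theta)\asymp\theta^\gamma$ on $(0,1]$ for some $\gamma\in(0,1/2)$. There are $\theta_0>0$ and $n_0$ such that on $\Omega_n$ with $n\ge n_0$, every coarse pair of either formulation at a radius $\theta\le\theta_0$ has $\mathcal E(f)\asymp\theta^\gamma$. If the Bayes label is also almost everywhere unique, then almost surely $\mathcal E_n^*\asymp n^{-\gamma/d}$ for all large $n$.*

*Proof:* See Appendix A.7. □

### 5.2. Comparison with the Approximation Algorithm

The algorithm MaxLin of Chen and Xie (2025) solves the linear program
$$\min_{\lambda,z,\pi\ge0}\Big\{\theta\lambda+\frac1n\sum_iz_i:\ \ \lambda\|x_i-x_j\|+z_i+\pi_{jy_i}\ge1,\ \ \kappa\lambda+z_i\ge1,\ \ \sum_y\pi_{jy}=1\quad\forall i,j\Big\}.\tag{5}$$
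It gives $x_j$ a label maximizing $\pi_{jy}$ and takes the closest-label extension. They proved that its objective is within a factor of two of the in-sample optimum. Statistically, it can be much better than that optimum.

**Corollary 2** *Let $m=2$, $\alpha>0$, $\beta\in(0,1]$, $\alpha\beta<1$ and $q=\beta(1+\alpha)$. Consider distributions that satisfy Assumption 1, have $\beta$-Hölder densities, and obey $|\{|\rho_1-\rho_2|\le t\}|\le Ct^\alpha$ for all $t>0$. Take $\theta=C_0n^{-1/d}$, where $C_0$ is sufficiently large in terms of $d,\Lambda,\kappa$. Almost surely:*

*(i) the exact solutions of (1) have excess risk $O\big(n^{-q/((1+\beta+q)d)}\big)$;*

*(ii) MaxLin has excess risk $O\big(n^{-q/((1+q)d)}\big)$;*

*(iii) for one such distribution and sufficiently small $\theta_0$, $\mathcal E_n^*\asymp n^{-q/((1+\beta+q)d)}$ for all large $n$.*

*Proof:* See Appendix A.8. □

Plug-in rules attain the rate $n^{-q/(2\beta+d)}$ on these classes (Audibert and Tsybakov 2007). Exact in-sample DRUC with small radii therefore falls short of the minimax exponent in every dimension $d\ge3$.

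## 6. Conclusion

Under Assumption 1, Wasserstein robustness alone learns the Bayes risk, and it begins to do so abruptly. For the smooth problems of Corollary 1, the smallest radius that prevents overfitting already smooths at scale $n^{-1/(2d)}$, and the resulting bias is the whole leading-order error. The in-sample formulation removes the dimension from the size of the optimization problem, while the learning rate still depends on it.

Our results do not cover $d\le2$, vanishing class densities or other Wasserstein orders. Theorem 2 excludes boundaries that meet the faces of the cube, and gives only $\mathcal E(f)=o(\theta)$ when $K=0$.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

(i) Take a maximal $r$-separated subset of $\partial f$. The open balls of radius $r/2$ around its points are disjoint, and those of radius $3r$ cover the $2r$-neighborhood of $\partial f$. Since $\mathcal X$ is convex, each larger ball has at most $6^d$ times the volume in $\mathcal X$ of the smaller one. This proves the doubling bound.

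A segment joining differently labeled points meets $\partial f$. Hence $\mu_{f(x)}(x)=\operatorname{dist}(x,\partial f)$, and
$$L(f,r)=R(f)+\int\rho_{f(x)}(x)\big(1-\operatorname{dist}(x,\partial f)/r\big)^+dx.$$
The integral lies between $b(f,r/2)/(2\Lambda)$ and $\Lambda b(f,r)$.

(ii) If $f^s$ gives different labels to two adjacent cubes, their closed union meets $\partial f$. By doubling there are at most $Cb(f,s)/s^d$ such pairs, which bounds the perimeter.

The policy changes only on cubes meeting $\partial f$, whose total volume is at most $Cb(f,s)$. Let $Q$ be such a cube, with new label $y$. This label occupies at least a fraction $1/m$ of $Q$, and $D_y=\max_{y'}\rho_{y'}-\rho_y$ oscillates by at most $2\omega(\sqrt d\,s)$ on $Q$. Thus
$$\int_QD_y\le m\int_{Q\cap\{f=y\}}D_y+2\omega(\sqrt d\,s)|Q|.$$
Summing over cubes proves the claim.

(iii) Let $B$ be a cube of $\mathcal D_s$ or the union of two adjacent ones. The Poincaré inequality for functions of bounded variation (Ambrosio et al. 2000) bounds $\int_B|\varphi-\operatorname{avg}_B\varphi|$ by $Cs$ times the total variation of $\varphi$ in the interior of $B$. Applied to the label indicators, it gives
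$$|B|-\max_y|B\cap\{f=y\}|\le Cs\operatorname{Per}(f;\operatorname{int}B).$$
Single cubes give $|\{f^s\ne f\}|\le Cs\operatorname{Per}(f)$. For adjacent cubes with different new labels, the left side is at least $s^d/m$. There are therefore at most $Cs^{1-d}\operatorname{Per}(f)$ such pairs, and $b(f^s,s)\le Cs\operatorname{Per}(f)$. For $s\le\kappa$, part (i) now yields
$$V(\theta)-v_{UC}\le\theta/s+\mathcal E(f)+Cs\operatorname{Per}(f).$$
Take the largest dyadic $s\le\min\{1,\kappa,\sqrt{\theta/\operatorname{Per}(f)}\}$ and minimize over $f$. □

### A.2 The Event $\Omega_n$

Let $\xi_y=\frac1n\sum_{i:y_i=y}\delta_{x_i}-\rho_y\,dx$, and write $\xi_y(\varphi)=\int\varphi\,d\xi_y$. Call $x_i$ *$s$-isolated* if every other sample point is farther than $2\sqrt d\,s$ from it. Let $Q_i\in\mathcal D_s$ contain $x_i$, and put $T_i^s=s^{-d}|Q_i\cap\{f_0\ne y_i\}|$.

The event $\Omega_n$ requires that the sample points be distinct and that the following hold for all labels $y$. All side lengths are dyadic.

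(a) $|\xi_y(\mathcal X)|\le C\zeta_n$, and for every $h\ge a_n$,
$$\sum_{h\le s\le1}s\sum_{Q\in\mathcal D_s}|\xi_y(Q)|\le C\big(h(nh^d)^{-1/2}+\zeta_n\big).$$

(b) For every $s\ge a_n\ln^2n$, every $Q\in\mathcal D_s$ and every affine function $\ell$,
$$|\xi_y(\ell\mathbb 1_Q)|\le Cs^d\sqrt{\ln n/(ns^d)}\ \sup_Q|\ell|.$$

(c) Every intersection of $\mathcal X$ with two open balls that has volume at least $C\ln n/n$ contains a sample point.

(d) For every $s\ge1/n$, the fraction of sample points that are not $s$-isolated is at most $C(ns^d+\zeta_n)$, and $\frac1n\sum_iT_i^s\ge v_{UC}-C\zeta_n$.

(e) For both formulations and every $\theta\in(0,1]$, $V_n(\theta)\le V(\theta+1/n)+C\zeta_n$.

Each property fails with probability at most $n^{-3}$ when $C$ and $n$ are large, for the following reasons.

- In (a), the inner sum has mean at most $(ns^d)^{-1/2}$, and the resulting series is geometric because $d\ge3$. Replacing one observation changes the double sum by at most $4/n$, so the bounded-differences inequality applies.
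- Property (b) follows from Bernstein's inequality for $d+1$ basis functions on each of $O(n)$ cubes.
- Property (c) is the $\epsilon$-net theorem (Blumer et al. 1989): with probability at least $1-n^{-3}$, the sample meets every member of a fixed VC class whose probability is at least $C\ln n/n$.
- In (d), the non-isolated fraction has mean at most $Cns^d$. Isolated points are separated, so replacing one observation changes their number by at most $C$. Also $\mathbb ET_i^s\ge v_{UC}$, because it is the risk of a randomized policy. Apply bounded differences to both averages.
- For (e), fix a $1/n$-optimal pair for each $V(j/n)$, $j\in[n]$. Then use Hoeffding's inequality, (3), and monotonicity in $\theta$.

We record two consequences. Let $\varphi^{(s)}$ be the function obtained by averaging $\varphi$ over each cube of $\mathcal D_s$, and expand
$$\varphi^{(h)}=\varphi^{(1)}+\sum_{h\le s\le1/2}\big(\varphi^{(s)}-\varphi^{(2s)}\big).$$
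If $\varphi$ oscillates by at most $\lambda\sqrt d\,s$ on every dyadic cube of side $s$, then (a) gives, for $h\ge a_n$,
$$|\xi_y(\varphi^{(h)})|\le C\zeta_n\|\varphi\|_\infty+C\lambda\big(h(nh^d)^{-1/2}+\zeta_n\big).\tag{6}$$

Next, let $h_n$ be the smallest dyadic number that is at least $a_n\ln^2n$, and let $\epsilon_n=a_n/\sqrt{\ln n}$. Since $d\ge3$, we have $\sum_{s\ge h_n}s\sqrt{\ln n/(ns^d)}\le C\epsilon_n$. For Lipschitz $\varphi$, the Poincaré inequality gives $\|\varphi^{(s)}-\varphi^{(2s)}\|_1\le Cs\|\nabla\varphi\|_1$. Property (b) therefore implies
$$|\xi_y(\varphi^{(h_n)})|\le C\zeta_n\|\varphi\|_\infty+C\epsilon_n\|\nabla\varphi\|_1,\qquad |\xi_y|(Q)\le Ch_n^d\quad\text{for }Q\in\mathcal D_{h_n}.\tag{7}$$

### A.3 Proof of Proposition 1

By (3) and Lemma 1(i), it suffices to prove the assertion for $L_n$, with $t/2$ in place of $t$.

Let $\varphi_y=(1-\mu_y/r)^+$, which is $1/r$-Lipschitz. Take a dyadic $h\in[M_0a_n,2M_0a_n)$ with $M_0\ge1$. Let $\chi_y$ equal the infimum of $\varphi_y$ on each cube of $\mathcal D_h$. On any dyadic cube, $\chi_y$ oscillates no more than $\varphi_y$. By (6),
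$$\sum_y|\xi_y(\chi_y)|\le C\zeta_n+\frac Cr\big(M_0^{1-d/2}a_n+\zeta_n\big)\le C\zeta_n+\frac{ta_n}{2r}$$
once $M_0$ and $n$ are large.

We have $0\le\varphi_y-\chi_y\le\sqrt d\,h/r$. If $\sqrt d\,h\le r$, this difference vanishes at distance $2r$ or more from $\partial f$. Bounding $\varphi_y$ below by $\chi_y$ at the sample points gives
$$L_n(f,r)\ge L(f,r)-C\frac hr\,b(f,2r)-\frac{ta_n}{2r}-C\zeta_n.$$
When $r/a_n$ is large compared with $M_0$, Lemma 1(i) shows that the first two terms sum to at least $R(f)+c\,b(f,r)$. □

### A.4 Proof of Theorem 1

Since $a_n\le\Psi(a_n)\le c$, we may take $n$ as large as needed.

**Step I. Small radii.** By (d), there is a dyadic $s\asymp a_n$ for which at most a fraction $1/(4\Lambda)$ of the points are not $s$-isolated. The nearest-neighbor rule has margin at least $s$ at each isolated point. Since $v_{UC}\ge1/\Lambda$, (3) gives a constant $t_0>0$ with
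$$V_n(\theta)\le\frac\theta s+\frac1{4\Lambda}\le v_{UC}-\frac1{2\Lambda}\qquad\text{for }\theta\le t_0a_n.\tag{8}$$
For larger radii, (e) and Lemma 1(iii) give
$$V_n(\theta)\le v_{UC}+C\Psi(\theta)\qquad\text{for }t_0a_n\le\theta\le1.\tag{9}$$

**Step II. The jump.** Apply Proposition 1 with $t=t_0/2$, and enlarge $M$ so that $M\ge2\Lambda t_0$. A coarse pair then has value at least $v_{UC}-1/(4\Lambda)-C\zeta_n$. By (8), all optimal pairs are fine for $\theta\le t_0a_n$.

At $\theta=Ma_n$, (9) gives $V_n(\theta)\le1-1/m+CM\Psi(a_n)<1$. A fine pair would have $\theta/r>1$, so all optimal pairs at this radius are coarse.

If $(f,r)$ is optimal at $\theta$ and $(f',r')$ is optimal at $\theta'>\theta$, adding the two optimality inequalities gives $(\theta'-\theta)(1/r'-1/r)\le0$. Hence $r'\ge r$. Part (i) follows, with $\widehat\theta_n\in[t_0a_n,Ma_n]$ the supremum of the radii that admit a fine optimal pair.

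**Step III. Fine pairs.** The training error is at most $\bar L_n(f,r)=V_n(\theta)-\theta/r$. For $\theta\le t_0a_n$, we use (8). For $t_0a_n\le\theta\le Ma_n$, (9) bounds the training error by $v_{UC}+CM\Psi(a_n)-t_0/M$. In both cases it is at most $v_{UC}-\delta$ for a constant $\delta>0$.

Let $\widetilde f$ be the closest-label extension of the in-sample labels. If $x_i$ is $s$-isolated and correctly labeled, then $\widetilde f=y_i$ throughout $Q_i$. These cubes are distinct, so (d) gives
$$|\{\widetilde f\ne f_0\}|\ge s^d\sum_{i\text{ isolated and correct}}T_i^s\ge ns^d\big(\delta-Cns^d-C\zeta_n\big).$$
Choosing $s$ so that $ns^d$ is comparable to a sufficiently small multiple of $\delta$ proves (ii).

**Step IV. Coarse pairs.** Here $\theta\ge t_0a_n$, and $\theta/r\ge t_0a_n/\kappa$ dominates $\zeta_n$. Proposition 1 yields
$$V_n(\theta)-v_{UC}\ge\frac{\theta}{4r}+\mathcal E(f)+c\,b(f,r).\tag{10}$$
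With (9), this proves all of (iii) except the lower bound by $\Psi$. For that bound, take the largest dyadic $s\le\min\{r,1\}$, so that $s\asymp r$. Using $f^s$ in the definition of $\Psi$, Lemma 1(ii) gives
$$\Psi(\theta)\le\theta+m\mathcal E(f)+Cb(f,r)+C\sqrt{(\theta/r)\,b(f,r)}.$$
This is at most a constant times the right side of (10). □

### A.5 Proof of Theorem 2

Throughout, $o(\cdot)$ refers to $n\to\infty$ and $\theta\to0$ with $\theta\ge t_0a_n$. It is uniform over $\Omega_n$, over coarse pairs, and over points of $\Sigma$.

**Step I. Normal coordinates and an upper bound.** Fix a short interval $I=(-\ell_0,\ell_0)$ such that $(z,t)\mapsto z+t\nu(z)$ maps $\Sigma\times I$ diffeomorphically onto a tube whose closure lies in the open cube. The Jacobian is $1+tH+O(t^2)$.

For fixed $z$, let $w_y(t)$ be $\rho_y(z+t\nu(z))$ times this Jacobian. Then
$$w_1(0)=w_2(0)=\rho,\qquad w_1'(0)-w_2'(0)=G,\qquad w_1'(0)+w_2'(0)=2F.$$
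Second derivatives in $t$ are uniformly bounded. After shrinking $I$, both $w_y$ and $(w_1-w_2)/t$ lie in $[c,C]$.

For a labeling $g$ of $I$, let $e(g)=\int_I(\max\{w_1,w_2\}-w_{g(t)})\,dt$. Let $g_p$ assign label 1 exactly when $t>p$. Taylor expansion gives, for small $p$ and $r$,
$$e(g_p)=\tfrac G2p^2+O(|p|^3),\qquad \int_Iw_{g_p(t)}\Big(1-\frac{|t-p|}r\Big)^+dt=r\rho+rpF+\tfrac G6r^2+O(rp^2+r^3).\tag{11}$$
The main terms add up to
$$r\rho+r^2N_z+\tfrac G2(p-p_*)^2,\qquad\text{where } N_z=\frac G6-\frac{F^2}{2G},\quad p_*=-\frac{rF}G.$$

Consider the policy that uses $g_{p_*(z)}$ on each normal segment and equals $f_0$ outside the tube. The function $t-p_*(z)$ has gradient norm at most $1+Cr^2$, since its tangential gradient is $O(r)$. Hence a point within distance $r$ of the new boundary is at distance at least $|t-p_*|/(1+Cr^2)$ from it. Applying (11) with width $r(1+Cr^2)$ bounds the policy's loss $L(\cdot,r)$ by $v_{UC}+Ar+Nr^2+O(r^3)$.

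Take $r=r_0:=\sqrt{\theta/A}$. Since $\zeta_n$ and $n^{-1}\theta^{-1/2}$ are $o(\theta)$, property (e) gives
$$V_n(\theta)\le v_{UC}+2\sqrt{A\theta}+Nr_0^2+o(\theta).\tag{12}$$

**Step II. Removing small margins.** Let $(f,r)$ be a coarse pair. Since $f_0$ has finite perimeter, (4) gives $\theta/r+\mathcal E(f)+b(f,r)\le C\sqrt\theta$. In particular $\mathcal E(f)=o(1)$. So, for $z$ in at least half of $\Sigma$, the policy $f$ is nonconstant on the middle half of the normal segment. This gives $b(f,r)\ge c\min\{r,\ell_0\}$. Consequently,
$$r\asymp\sqrt\theta,\qquad b(f,r)\le Cr.$$

Set $u=a_n\ln^{10}n$ and $\tau=a_n/\ln n$. Then $u=o(r)$, and each of $\tau$, $u^2/r$, $h_n^2/u$ and $\epsilon_n$ is $o(\theta)$. By (c), every point of $\mathcal X$ is within $u/4$ of the sample. In either formulation it follows that
$$f(x)\ne y\ \Longrightarrow\ \bar\mu_y(x)\le u/4.\tag{13}$$

Define $\psi_y=\min\{r,\max\{u,\bar\mu_y\}\}$ and $\varphi_y=(r-\psi_y)/(r-u)$. Then
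$$(1-\bar\mu_y/r)^+=\frac ur(1-\bar\mu_y/u)^++\Big(1-\frac ur\Big)\varphi_y.\tag{14}$$
To treat the first term, apply (7) to $(1-2\mu_y/u)^+$. This function has gradient of $L^1$ norm at most $Cb(f,u)/u$. It oscillates by at most $Ch_n/u$ on each cube of $\mathcal D_{h_n}$, and the cubes on which it varies have total volume at most $b(f,u)$. By (3) and Lemma 1(i),
$$\bar L_n(f,u)\ge L(f,u/2)-C\frac{h_n+\epsilon_n}u\,b(f,u)-C\zeta_n\ge v_{UC}-C\zeta_n.\tag{15}$$

**Step III. The sampling error is $o(\theta)$.** We show that $\xi_y(\psi_y)=o(r\theta)$. Partition $\mathcal X$ into dyadic blocks with a common side in $(u/(8\sqrt d),u/(4\sqrt d)]$. Call a block active if $\psi_y$ is nonconstant on it.

An active block contains a point with $u<\bar\mu_y<r$. Hence $u/2\le\bar\mu_y<2r$ on the concentric block of triple side, where we regard $\bar\mu_y$ as a function on $\mathbb R^d$. By (13) and $\mu_y\le\bar\mu_y$, the active blocks lie within $2r$ of $\partial f$. Their total volume is at most $Cr$, and so $\|\nabla\psi_y\|_1\le Cr$.

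Fix an active block with center $x_0$, and put $P(x)=\|x-x_0\|^2/u$. The Hessian of $\|x-x'\|$ is at most $2/u$ when $\|x-x'\|\ge u/2$. Thus $P-\bar\mu_y$ is a supremum of convex functions on the tripled block. It follows that
$$\psi_y=u+\big(P-\min\{\bar\mu_y,u\}\big)-\big(P-\min\{\bar\mu_y,r\}\big)$$
is a difference of convex $C$-Lipschitz functions there.

Let $\chi$ be either of these functions, and write $h=h_n$. For a cube $Q\in\mathcal D_h$ of the block, let $\ell_Q$ be a supporting affine function of $\chi$ at its center $c_Q$. The cube lies in the convex hull of the points $c_Q\pm dh\,\mathbf e_j$, where $\mathbf e_j$ are the coordinate vectors. Therefore, on $Q$,
$$0\le\chi-\ell_Q\le\sum_{j=1}^d\big[\chi(c_Q+dh\,\mathbf e_j)+\chi(c_Q-dh\,\mathbf e_j)-2\chi(c_Q)\big].$$
Along a row of cubes parallel to $\mathbf e_j$, the $j$th terms telescope to at most $Ch$. The block has at most $C(u/h)^{d-1}$ such rows. Hence $\psi_y$ has affine approximations on these cubes, with bounded slopes, whose uniform errors sum to at most $Ch(u/h)^{d-1}$.

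By (7), these errors contribute at most $Ch^2u^{d-1}$ per block to $|\xi_y(\psi_y-\psi_y^{(h)})|$. By (b), each centered affine part contributes at most $C\epsilon_nh^d$. There are at most $Cr/u^d$ active blocks. Using (7) again for $\psi_y^{(h)}$, we obtain
$$|\xi_y(\psi_y)|\le Cr\big(\zeta_n+\epsilon_n+h_n^2/u\big)=o(r\theta).$$

By (13), $\varphi_y(x)=1$ whenever $f(x)\ne y$. Therefore $\sum_y\varphi_y\rho_y-\min_y\rho_y\ge\max_y\rho_y-\rho_f$ pointwise. Let $\mathcal E_{\rm out}$ be the part of $\mathcal E(f)$ arising outside the tube. On the normal segment through $z$, define
$$J(z)=\int_I\big(\varphi_1w_1+\varphi_2w_2-\min\{w_1,w_2\}\big)\,dt,$$
which is at least $e(f)$. Combining the last estimate with (14) and (15) gives
$$\bar L_n(f,r)-v_{UC}\ge\Big(1-\frac ur\Big)\Big(\int_\Sigma J+\mathcal E_{\rm out}\Big)-o(\theta).\tag{16}$$

**Step IV. One normal segment.** We claim that, for some $\delta=o(1)$ independent of $z$,
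$$\Delta(z):=\Big(1-\frac ur\Big)J-r\rho-r^2N_z+\delta r^2\ge0,\qquad \Big|e(f)-\frac{r^2F^2}{2G}\Big|\le C\big(\Delta+r\sqrt\Delta\big)+o(r^2).\tag{17}$$

We first show that if $\bar\mu_1(t)>u$ and $\bar\mu_2(t')>u$, then
$$\psi_1(t)+\psi_2(t')\le|t-t'|+\tau.\tag{18}$$
The open balls of radii $\psi_1(t)$ and $\psi_2(t')$ around these two points lie in $\mathcal X$. They share no sample point, since $f$ would give such a point both labels. If (18) failed, they would contain balls of radius $u$ whose centers are at most $2u-\tau$ apart. The intersection would then contain a cylinder of length $\tau/2$ and radius $\sqrt{u\tau}/2$. Its volume is at least $c\ln^8n/n$, contradicting (c).

Let $O_y\subseteq I$ be the union, over all $t$ with $\bar\mu_y(t)>u$, of the open intervals with center $t$ and radius $\psi_y(t)-\tau$. By (18), $O_1$ and $O_2$ are disjoint. Let $Z=I\setminus(O_1\cup O_2)$. Let $g$ equal $y$ on $O_y$ and $1$ on $Z$, so that $\varphi_y=1$ wherever $g\ne y$. Define
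$$k(x)=\min\big\{1,\ (r-\tau-|x|)^+/(r-u)\big\}.$$
By construction, $\varphi_y(t)\ge k(\operatorname{dist}(t,Z))$. Hence
$$J=e(g)+\int_Iw_g\,k(\operatorname{dist}(t,Z))\,dt+S,\qquad S:=\int_Iw_g\big(\varphi_g-k(\operatorname{dist}(t,Z))\big)dt\ge0.\tag{19}$$
The function $k$ is uniformly within $o(1)$ of the tent $(1-|x|/r)^+$. Moreover, $(1-u/r)k$ is within $O(\tau+u^2/r)=o(r^2)$ of the tent in $L^1$.

Fix a small constant $c_1>0$. If $J\ge(1+c_1)r\rho$, then $\Delta\ge cJ$, and (17) follows from $e(f)\le J$. Assume from now on that $J<(1+c_1)r\rho$.

Then $e(g)\le Cr$. If $g$ is constant on $(-\ell,\ell)$, then $e(g)\ge c\ell^2$. So $Z$ contains a point $p$ with $|p|\le C\sqrt r$. This point contributes $(1+o(1))r\rho$ to the middle term of (19).

A further point of $Z$ at distance at least $r$ from $p$ would add at least $cr$. To see this, integrate over the adjacent interval of length $r/4$ on the side facing $p$. For small $c_1$ this is impossible. Thus $W=\max_{t\in Z}|t-p|<r$. Since $e(g)=o(1)$, the labeling $g$ agrees with $g_p$ outside $[p-W,p+W]$.

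On that interval $|w_1-w_2|\le C\sqrt r$. Replacing $g$ by $g_p$ in the first two terms of (19) therefore costs at most $CW\sqrt r$. Because $k$ is symmetric and unimodal, the point of $Z$ at distance $W$ from $p$ gives
$$\int_I\big[k(\operatorname{dist}(t,Z))-k(t-p)\big]dt\ge\int_{-W/2}^{W/2}k\ge W/3.$$
It follows that $J\ge e(g_p)+\int_Iw_{g_p}k(t-p)\,dt+cW+S$. By (11),
$$\Big(1-\frac ur\Big)J\ge r\rho+r^2N_z+\tfrac G2(p-p_*)^2+c(W+S)-o(p^2+r^2).$$
Since $p^2\le2(p-p_*)^2+Cr^2$, a suitable $\delta=o(1)$ gives
$$\Delta\ge c\big[(p-p_*)^2+W+S\big]\ge0.\tag{20}$$
By (11) and (20), the second assertion of (17) holds with $e(g_p)$ in place of $e(f)$.

It remains to compare $f$ with $g_p$. At a point outside $[p-W,p+W]$ where they disagree, $\varphi_g=1$, so the integrand of $S$ is at least $c\,(1-k(\operatorname{dist}(t,Z)))$. We split the disagreement set into two parts.

- Where $|t-p|\ge2r$, the kernel vanishes. This part has length at most $CS$.
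- Where $|t-p|<2r$, we have $|w_1-w_2|\le C(r+\sqrt\Delta)$. Also $1-k(\operatorname{dist}(t,Z))\ge r$ once $|t-p|\ge W+2u+r^2$. This part therefore has length at most $\min\{4r,\ C(W+u+r^2+S/r)\}$.

Together, these bounds give
$$|e(f)-e(g_p)|\le C\big(S+r\sqrt\Delta+rW+ru+r^3\big)\le C\big(\Delta+r\sqrt\Delta\big)+o(r^2).$$
This proves (17).

**Step V. Conclusion.** Insert the definition of $\Delta$ into (16), add $\theta/r$, and compare with (12). Since $\theta/r+Ar-2\sqrt{A\theta}=A(r-r_0)^2/r$, we get
$$\frac{A(r-r_0)^2}r+\int_\Sigma\Delta+\frac12\mathcal E_{\rm out}\le N(r_0^2-r^2)+o(\theta).$$
The right side is $O(\theta)$, so $r-r_0=O(\theta^{3/4})$. The right side is then $o(\theta)$, and hence $\int_\Sigma\Delta+\mathcal E_{\rm out}=o(\theta)$.

Inequality (16) now matches (12), which proves the expansion of $v_n(\theta)=V_n(\theta)$. Finally, (17) and the Cauchy–Schwarz inequality give
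$$\mathcal E(f)=\int_\Sigma e(f)+\mathcal E_{\rm out}=r^2\int_\Sigma\frac{F^2}{2G}+o(\theta)=K\theta+o(\theta).\qquad\square$$

### A.6 Proof of Corollary 1

Choose $\theta_0$ from Theorem 2 with $\epsilon=K/2$, and work on $\Omega_n$ for large $n$. Since $|\Sigma|=0$, Theorem 1(ii) bounds the excess risk of fine in-sample classifiers below by a constant.

Coarse pairs with $2\widehat\theta_n\le\theta\le\theta_0$ have excess risk at least $K\theta/2\ge K\widehat\theta_n$. For coarse pairs with $\widehat\theta_n\le\theta\le2\widehat\theta_n$, Theorem 2 applies with any fixed $\epsilon$ once $n$ is large, and gives excess risk $(K+o(1))\theta$. Both assertions follow. □

### A.7 Proof of Theorem 3

The upper bound is (4). For the lower bound, take the largest dyadic $s\le\min\{r,1\}$. By Lemma 1(ii) and (4), $\theta\operatorname{Per}(f^s)\le C\Psi(\theta)^2$. Use $f^s$ in the definition of $\Psi(\delta\theta)$, with $\delta\in(0,1)$. The power law then gives
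$$c\delta^\gamma\Psi(\theta)\le\Psi(\delta\theta)\le m\mathcal E(f)+C\omega(\sqrt d\,s)\,b(f,s)+C\sqrt\delta\,\Psi(\theta).$$
Because $\gamma<1/2$, we can fix $\delta$ so that the last term is at most a third of the left side.

If $f$ is constant, the middle term vanishes. Otherwise $cs^d\le b(f,s)\le C\Psi(\theta)$. By uniform continuity of the densities, the middle term is then also at most a third of the left side when $\theta_0$ is small. Hence $\mathcal E(f)\ge c\Psi(\theta)$.

The statement about $\mathcal E^*_n$ now follows from Theorem 1(i)–(ii), with $\theta=2\widehat\theta_n$ for the upper bound. □

### A.8 Proof of Corollary 2

Write $\gamma=q/(1+\beta+q)$. The condition $\alpha\beta<1$ gives $\gamma<1/2$.

(i) Give each cube of $\mathcal D_s$ the Bayes label of its center. Mislabeled points, and cubes adjacent to a differently labeled cube, lie within $Cs$ of $\{\rho_1=\rho_2\}$. They therefore lie in $\{|\rho_1-\rho_2|\le Cs^\beta\}$, which has volume at most $Cs^{\alpha\beta}$.

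This policy has excess risk at most $Cs^q$ and perimeter at most $Cs^{\alpha\beta-1}$. Taking $s\asymp\theta^{1/(1+\beta+q)}$ gives $\Psi(\theta)\le C\theta^\gamma$. Theorem 1(iii) proves the claim.

(ii) Apply (6) with $h\asymp a_n$, and note that $\|\varphi-\varphi^{(h)}\|_\infty\le\sqrt d\,h\operatorname{Lip}(\varphi)$. Every Lipschitz function then satisfies
$$|\xi_y(\varphi)|\le C\big(a_n\operatorname{Lip}(\varphi)+\zeta_n\|\varphi\|_\infty\big).\tag{21}$$
In particular, the mean distance from $X$ to the sample is at most $Ca_n$.

Let $(\lambda,z,\pi)$ solve (5), and put $\varphi_y(x)=\max_j(1-\pi_{jy}-\lambda\|x-x_j\|)^+$. This function is $\lambda$-Lipschitz, takes values in $[0,1]$, and satisfies $\varphi_{y_i}(x_i)\le z_i$.

Consider the randomized policy that uses the probabilities $\pi_{jy}$ of the nearest sample point. Its error probability at $(x,y)$ is at most $\varphi_y(x)+\lambda\min_j\|x-x_j\|$. By (21), its risk is at most
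$$\frac1n\sum_iz_i+C\lambda a_n+C\zeta_n.$$
For large $C_0$, this is at most the value of (5) plus $C\zeta_n$. The label chosen by MaxLin has probability at least $1/2$, so rounding at most doubles the excess risk.

To bound the value of (5), take $s=\theta^{1/(1+q)}$ and define
$$\pi_1^\circ(x)=\frac12+\frac12\operatorname{sign}\big(\rho_1(x)-\rho_2(x)\big)\min\Big\{1,\frac{\operatorname{dist}(x,\{\rho_1=\rho_2\})}s\Big\},\qquad \pi_2^\circ=1-\pi_1^\circ.$$
This randomized policy is $1/s$-Lipschitz and has excess risk at most $Cs^q$. For large $n$, the choice $\lambda=1/s$, $\pi_{jy}=\pi^\circ_y(x_j)$ and $z_i=1-\pi^\circ_{y_i}(x_i)$ is feasible in (5). By (21), its value is at most $v_{UC}+C(\theta/s+s^q+\zeta_n)$. This proves (ii).

(iii) Let $D=1-\alpha\beta\in(0,1)$ and $t_j=j^{1-1/D}$ for $j\ge1$. Then $t_j-t_{j+1}\asymp j^{-1/D}$. On $[t_{j+1},t_j]$, define
$$\phi(t)=(-1)^j\operatorname{dist}(t,\{t_j,t_{j+1}\})^\beta,$$
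and set $\phi(0)=0$. Let $\rho_1=\frac12+\frac14\phi$ and $\rho_2=\frac12-\frac14\phi$, evaluated at the first coordinate.

These densities are $\beta$-Hölder and satisfy Assumption 1. Splitting at $j\asymp\delta^{-D}$ shows that the $\delta$-neighborhood of $\{t_j\}$ has length $O(\delta^{1-D})$. This verifies the margin condition.

Suppose $\operatorname{Per}(f)\le\Gamma$ for an integer $\Gamma\ge1$. The essential numbers of jumps of $f$ along lines parallel to the first axis integrate to at most $\operatorname{Per}(f)$ (Ambrosio et al. 2000). So at least half of these lines carry at most $2\Gamma$ jumps.

Group the first $8\Gamma$ intervals into $4\Gamma$ consecutive pairs. On each such line, at least $2\Gamma$ pairs have no interior jump. One interval of each of those pairs is mislabeled almost everywhere, at a cost of at least $c\Gamma^{-(1+\beta)/D}$. Hence $\mathcal E(f)\ge c\Gamma^{-q/D}$.

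Taking $\Gamma=\max\{1,\lceil\operatorname{Per}(f)\rceil\}$ and balancing this bound against $\sqrt{\theta\operatorname{Per}(f)}$ gives
$$\Psi(\theta)\ge c\,\theta^{q/(2q+D)}=c\,\theta^\gamma.$$
Together with part (i), this shows $\Psi(\theta)\asymp\theta^\gamma$. Theorem 3 completes the proof. □
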